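# The Price of a Liability Ceiling: How Far a Public Record Can Replace Contract Law in Sustaining Human Fallback Capability

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that lets its staff lose the ability to catch AI errors faces two sanctions: damages and a worse public record. This paper determines how well the second replaces the first when the law leaves clients undercompensated. Time is continuous, capability is hidden and follows affine learning and erosion dynamics, maintenance costs are strictly convex with interior optima, and fees are competitive. Incidents are published at a bounded Poisson rate $\mu$, the discount rate is $r$, and public randomization is available. Define $N$ by $(\mu/N)^N=r$. As $N\to\infty$, the best Bayes–Nash equilibrium falls short of the commitment payoff by $(1+o(1))H/N$, where $H$ is the client's expected uncompensated harm under commitment. This holds for every compact set of admissible liability caps and every prior over initial capability, and it allows for all mixing and signaling. The record therefore replaces liability in the patient limit, but at fixed $\mu$ the loss is of exact order $\log\log(1/r)/\log(1/r)$. When damages are a pure transfer, the law enters this leading term only through its ceiling.

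## 1 Introduction

An audit firm misses an error in a machine-drafted valuation. A hospital accepts a wrong algorithmic finding. A law firm files an invented citation. Each may owe damages, and each may find the episode entered in a record that later clients will read. The law limits the damages. Whether that limit costs the market any human capability depends on what the record can do in its place.

Bauer (2026a) maps litigation costs, the penalty doctrine, pooled indemnity and standard-terms control into a set of exposures that a provider can retain. He then asks which capabilities those exposures can signal. His Section 7.2 leaves open whether the legal regime determines the capability stock once clients also see a performance record. His exploratory computations suggest that the record substitutes for the contract.

We answer the question for the best equilibrium of a dynamic market with Bayesian clients. Let $r$ be the provider's discount rate and $\mu$ the rate at which incidents are published. Under the assumptions of Section 4.1, the smallest equilibrium loss relative to commitment satisfies

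$$
L\sim\frac{H}{N}\quad\text{as }N\to\infty,\qquad\text{where }\Big(\frac{\mu}{N}\Big)^{N}=r. \tag{1}
$$

Here $H$ is the expected harm that clients bear without compensation. To first order, $N$ is the largest number of incidents that the provider can expect to meet in any one unit of time over a horizon of length $1/r$.

### 1.1 What this paper does

The argument has three parts.

**First, a reduction that removes signaling.** A provider may randomize its capability and use its caps to reveal or hide the result. We show that it can nevertheless follow, at arbitrarily small cost, the most capable path that clients consider possible (Lemma 2). On that path it is never overpaid.

**Second, a bound on every equilibrium.** At its best history, a provider that is never overpaid can be motivated only by the destruction of surplus. One unit destroyed can serve as the sanction for several incidents at once, but asymptotically for no more than $N$ of them (Proposition 1).

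**Third, an equilibrium that attains the bound.** The market opens short, unannounced reviews and reacts only to a run of almost $N$ failures inside one of them. The provider sees the run developing but cannot rebuild its staff's skill in time, so it maintains that skill in advance (Proposition 2).

### 1.2 Three results worth stating up front

Each statement concerns the best equilibrium under the assumptions of Section 4.1.

**The record is a complete but slow substitute.** At a fixed publication rate the loss vanishes as $r\to0$, even without any liability. Asymptotically, halving the loss requires squaring the provider's horizon.

**A long record is not enough.** The expected length of the record is of order $\mu/r$. As $r\to0$, the loss vanishes if and only if $r/\mu^k\to0$ for *every* $k$. The provider must expect large clusters of incidents, and a large total does not guarantee them.

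**One end of the institutional window matters.** If damages reach the client in full, the leading term of the loss is proportional to the gap between harm and the legal ceiling. Floors, litigation thresholds and holes in the admissible set do not affect it.

## 2 Related literature

**Liability and reputation.** Klein and Leffler (1981) show how future rents enforce quality, and Polinsky and Shavell (2010) argue that market discipline weakens the case for product liability. Ganuza, Gomez and Robles (2016), Baker and Choi (2018) and Chen, Li and Tian (2022) combine legal and reputational sanctions in repeated games. The insight that damages economize on wasteful reputational punishment belongs to this literature. We compute the saving when quality is a hidden stock.

**Repeated games with imperfect monitoring.** With short-run opponents and effort chosen afresh, noisy monitoring typically causes a loss that patience does not remove (Fudenberg and Levine, 1994, 2007). We borrow from this work, and from Fudenberg, Kreps and Maskin (1990), the device of arguing at the best history with a well-chosen action in the support.

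The closest antecedent of our construction is Abreu, Milgrom and Pearce (1991). They show that holding actions fixed, or delaying information, allows punishment to be concentrated on several bad signals. The principle goes back to Mirrlees (1999) and reappears in Fuchs (2007). Our provider sees every signal and may react immediately.

Hörner and Takahashi (2016) obtain power rates of convergence for games among long-run players. For such games, Sugaya and Wolitzky (2023) show that the ratio of discounting to monitoring precision governs cooperation. The rate and the criterion here are different. We know of no earlier sharp efficiency rate over all Nash equilibria of a market with a hidden capital stock.

**Hidden quality as a state variable.** Board and Meyer-ter-Vehn (2013) study Markov equilibria with persistent quality and Poisson news. Dilmé (2019) studies reputation when quality is costly to adjust. Varas, Marinovic and Skrzypacz (2020) derive random inspections for a committed monitor. Our verification tracks the marginal value of the hidden state, as in Williams (2011).

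**The human fallback.** Singh, Ghosh and Dai (2026) model skill that grows with engagement and erodes without it. Bauer (2026b) adds insurers and prices the client's expected recovery. He also corrects a censored record statistically, while noting that this does not establish incentive compatibility.

## 3 Model

### 3.1 Primitives

A risk-neutral provider serves a flow of short-lived clients. Its state $u_t\in[\underline u,\bar u]$ is the probability that its staff fail to rescue a case the AI gets wrong. Lower $u$ means higher capability. The initial state is private and is drawn from an arbitrary prior.

The provider privately chooses engagement $h_t\in[0,1]$, and

$$
\dot u=-h\,a(u)+(1-h)\,b(u),\qquad a(u)=\lambda(u-\underline u),\quad b(u)=\gamma(\bar u-u). \tag{2}
$$

Its flow cost is $k_0(u)+k_1(u)h$, with $k_0,k_1$ of class $C^2$. The engagement share $h^\circ=b/(a+b)$ holds the state constant. Write

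$$
c=k_0+k_1h^\circ,\qquad m=-c'
$$

for the maintenance cost and the marginal cost of capability.

### 3.2 The law and the record

At the renewal dates $0,1,2,\dots$ the provider publicly posts a cap, which applies until the next renewal. We identify a cap with its exposure $x\in\mathcal X$, scaled so that expected liability per unit of time is $xu$. Thus $\mathcal X$ is the retained message set of Bauer (2026a), multiplied by the rate of verifiable AI errors.

Clients bear expected uncompensated harm $y(x)u$. If they believe the mean state to be $\hat u$, they pay the fee $\chi-y(x)\hat u$, where $\chi$ is their stake. There are two leading cases:

- **Transferred damages:** $y(x)=\chi-x$.
- **Unpriced damages:** $y(x)=\chi$, which gives the signaling payoff of Bauer (2026a).

Published *incidents* arrive at Poisson rate $\mu$. An incident at time $t$ is a *failure* with probability $u_t$ and a *rescue* otherwise.

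### 3.3 Timing and equilibrium

Public randomization comes from an independent Poisson clock of any finite rate $\nu$, and from independent uniform draws attached to rings and incidents. A *public event* is an incident, a ring or a renewal. The public history $\omega_t$ contains the current time and all past events, with their outcomes, draws and caps.

A strategy chooses a cap at each renewal and, after each public event, an engagement plan to be followed until the next. These choices are measurable functions of the public history, the initial state and a private random seed. A belief rule measurably assigns $\hat u\in[\underline u,\bar u]$ to each public history.

An **equilibrium** is a strategy and a belief rule such that the strategy is optimal and $\hat u_t=\mathbb E[u_t\mid\omega_t]$ almost surely for almost every $t$. Its payoff is the expected integral of profit against $re^{-rt}dt$. Clients break even, so this is also the parties' joint surplus.

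### 3.4 Provenance

| Component | Source | Status here |
|---|---|---|
| Admissible exposures and liability cost | Bauer (2026a) | Any compact set allowed |
| Client's recovery in the fee | Bauer (2026b) | General function $y$ |
| Learning and erosion | Singh et al. (2026) | Modified |
| Dynamic game with a record | Posed in Bauer (2026a) | Best payoff characterized asymptotically |

The modification is substantive. In Bauer (2026a), erosion and the cost of engagement both vanish at the skill frontier, so top capability is permanent and free. Equation (2) keeps it perishable, and is written directly in the failure probability.

## 4 The price of the ceiling

### 4.1 Standing assumptions

- **(A1) Gradual adjustment and noisy outcomes.** $\lambda,\gamma>0$ and $0<\underline u<\bar u<1$.
- **(A2) Undercompensation.** $\mathcal X\subset[0,\infty)$ is nonempty and compact, and $y$ is continuous and strictly positive on it.
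- **(A3) Convexity and interior optima.** $c''>0$, $m(\bar u)<0$, and $m(\underline u)>x+y(x)$ for every $x\in\mathcal X$.
- **(A4) Bounded publication.** $0<\mu\le\bar\mu$.

The boundary conditions in (A3) say that a little skill pays for itself and that maximal skill is too expensive. Everything except $r$, $\mu$ and the prior is held fixed.

### 4.2 The loss formula

Steady-state surplus is

$$
S(u,x)=\chi-\big(x+y(x)\big)u-c(u).
$$

Let $x^*$ be the largest minimizer of $x+y(x)$, and define

$$
m(u^*)=x^*+y(x^*),\qquad S^*=S(u^*,x^*),\qquad H=u^*y(x^*).
$$

Then $S^*=\max S$, and a provider able to commit earns $S^*+O(r)$. Let $L(r,\mu)$ be $S^*$ minus the supremum of equilibrium payoffs. For $r<1$, let $N>\mu$ be the unique solution of $(\mu/N)^N=r$.

**Theorem 1 (The price of undercompensation).** *Under (A1)–(A4), equilibria exist for all large $N$, and*

$$
N\,L(r,\mu)\longrightarrow H\qquad\text{as }N\to\infty,
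$$

*uniformly in $\mu$ and the prior. In particular, for fixed $\mu$ and $r\to0$,*

$$
L(r,\mu)\sim H\,\frac{\log\log(1/r)}{\log(1/r)}.
$$

*Proof.* Since $r\le(\bar\mu/N)^N$, we have $\sqrt{r\log(1/r)}=o(1/N)$. Proposition 1 below, with $n=N$, gives $\liminf NL\ge H$. Proposition 2, with $\tau\downarrow0$, gives $\limsup NL\le H$. The last display follows by inverting $N\log(N/\mu)=\log(1/r)$. ∎

### 4.3 Conventions for the proofs

The letter $K$ denotes positive constants that depend only on the fixed primitives. Put $\kappa=\min\{\lambda,\gamma\}$.

Let $I'=-k_1/(a+b)$. By (2), the flow cost equals $c(u_t)+\frac{d}{dt}I(u_t)$. Integration by parts replaces it with $c+rI$ and adds the strategy-independent term $rI(u_0)$ to the payoff. For small $r$, the function $c+rI$ satisfies (A3) with uniform constants, and the substitution changes $S^*$, $u^*$ and $H$ by $O(r)$. The error terms below absorb these changes. We therefore write $c$ for $c+rI$ and use the flow payoff

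$$
f_t=\chi-y(x_t)\hat u_t-x_tu_t-c(u_t). \tag{3}
$$

Let $\underline c>0$ be a uniform lower bound for $c''$.

Continuation payoffs are *not* multiplied by $r$. Given a belief rule, $V(\omega,u)$ denotes their supremum at history $\omega$ and state $u$, so $|V|\le K/r$. Sampled at public events, the provider's problem is a Borel dynamic program with bounded total reward, and its rewards are nonpositive after subtracting a constant from (3). Hence $V$ is universally measurable and satisfies Bellman's equation, and an optimal strategy attains the supremum in that equation almost surely (Bertsekas and Shreve, 1978, ch. 9).

## 5 What no equilibrium can achieve

### 5.1 Removing the signal

**Lemma 1 (Copying).** *Two providers start at the same public history in states $u$ and $u'$. Suppose they use the same caps and engagement as functions of the subsequent public history. Then:*

1. *after time $t$, their states at a common history differ by at most $|u-u'|e^{-\kappa t}$;*
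2. *their continuation payoffs differ by at most $K|u-u'|/r$, so $V(\omega,\cdot)$ is $K/r$-Lipschitz;*
3. *on any finite horizon, the likelihood ratio of their public histories has second moment at most $K$.*

*Proof.* See Appendix A.1. ∎

Fix an equilibrium. Let $e(\omega)$ be the least point in the support of the posterior over the current state. It describes the most capable provider that clients consider possible.

**Lemma 2 (A provider that is never overpaid).** *For almost every history $\omega$ just before a renewal, and every $\iota>0$, there is a strategy starting from $(\omega,e(\omega))$ whose state is a function of the public history and under which:*

1. *$u_t\le\hat u_t$ almost surely for almost every $t$;*
2. *at the start, and almost surely at every later $t$, the continuation payoff is at least $V(\omega_t,u_t)-\iota$.*

*Proof.* **Step 1 (optimal plans are closed under minima).** Fix the history after an event at time $t_0$, and let $t_1$ be the next renewal date. Let $v(t,u)$ be the value at $t\in[t_0,t_1]$ if no further event has occurred, with $v(t_1,\cdot)$ taken before the new cap. Let $G(t,u)$ be the flow payoff, plus $\mu$ times the expected value after an incident, plus $\nu$ times the expected value after a ring. By Lemma 1, both functions are bounded and Lipschitz in $u$.

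Put $R=r+\mu+\nu$. Bellman's equation says that a feasible path $p$ is optimal from its starting point exactly when

$$
e^{-Rt}v(t,p(t))+\int_{t_0}^{t}e^{-Rs}G(s,p(s))\,ds\quad\text{is constant on }[t_0,t_1]. \tag{4}
$$

Feasibility means $-a(p)\le\dot p\le b(p)$ almost everywhere. Feasibility and (4) are both preserved by uniform limits.

Now let $p$ and $p'$ be optimal, possibly from different starting points. Their minimum $p\wedge p'$ is feasible. The function $e^{-Rt}v(t,(p\wedge p')(t))$ agrees with the Lipschitz function $e^{-Rt}v(t,p(t))$ on $\{p\le p'\}$, and with its counterpart for $p'$ on $\{p'\le p\}$. These closed sets cover the interval. The function is therefore Lipschitz, with derivative $-e^{-Rt}G(t,(p\wedge p')(t))$ almost everywhere. So $p\wedge p'$ satisfies (4).

**Step 2 (the envelope is optimal).** After almost every equilibrium history, the posterior over planned paths is concentrated on optimal paths. Its support is compact in the uniform norm, by Arzelà–Ascoli, and consists of optimal paths. The pointwise minimum of the support is a uniform limit of finite minima. By Step 1 it is feasible and optimal.

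The passage of time and the public draws reveal nothing about the state. Each outcome of an incident has positive probability in every state. None of these observations changes the support. Hence $e_t=e(\omega_t)$ follows the minimum path, and it does not jump at incidents or rings. Since $u_t\ge e_t$ in equilibrium, also $\hat u_t\ge e_t$.

**Step 3 (renewals).** Choose numbers $\iota_j>0$ with small sum $\iota'$. At renewal $j$, let $\omega^-$ be the history before the cap, and put $e^-=e(\omega^-)$. Draw $(u,x)$ from the equilibrium posterior over state and cap, conditioned on the positive-probability event $u\le e^-+\iota_j$.

Let $\omega^+$ be the history after $x$ is posted, and put $e^+=e(\omega^+)$. Almost surely $x$ is optimal for $u$ and $e^-\le e^+\le u$. Lemma 1 gives

$$
0\le e^+-e^-\le\iota_j,\qquad |V(\omega^+,e^+)-V(\omega^-,e^-)|\le K\iota_j/r.
$$

**Step 4 (the strategy).** Consider a fictitious provider that posts these caps and whose state is $e_t$, including its jumps. Up to any finite number of events, the law of its public history is absolutely continuous with respect to the equilibrium law. Steps 2 and 3 therefore apply along its path. Summing Bellman's equation shows that its continuation payoff is always within $K\iota'/r$ of $V(\omega_t,e_t)$.

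The actual provider uses the same cap and engagement rules but does not jump. By (2),

$$
0\le e_t-u_t\le\sum_{j\le t}\iota_je^{-\kappa(t-j)}.
$$

This proves part 1. The gap is at most $\iota'$ and has integral at most $\iota'/\kappa$. The coupling in Appendix A.1 then shows that the two providers' continuation payoffs differ by at most $K\iota'/r$, and so do their values. Taking $\iota'$ small proves part 2. ∎

### 5.2 Counting incidents

**Lemma 3 (The bound for the most capable provider).** *For every $\eta>0$ there are $n_0$ and $r_0>0$ with the following property. If $r\le r_0$ and $n\ge\max\{n_0,N\}$, then in every equilibrium*

$$
rV(\omega,e(\omega))\le S^*-\frac{H-\eta}{n}
$$

*at almost every history $\omega$ just before a renewal.*

*Proof.* Fix a large $T\ge\max\{1,1/(\kappa\underline u)\}$, and suppose $r\le T^{-2}$. Put

$$
q=r+1/T,\qquad \beta=\log(n/\mu).
$$

Since $n\ge N$, we have $1/r\le e^{\beta n}$. By (A4), $\beta\to\infty$ as $n\to\infty$. Below, $o(1)$ denotes a term that vanishes as $n\to\infty$ for fixed $T$, uniformly in everything else. We use the strategy of Lemma 2, with $\iota\le n^{-2}$ chosen last.

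**Step 1 (the best history).** Let $U_t$ be the right-continuous continuation payoff of this strategy, and define

$$
\bar U=\sup_t\operatorname{ess\,sup}U_t,\qquad Z_t=\bar U-U_t,\qquad \varepsilon=S^*-r\bar U,\qquad \ell_t=S^*-f_t.
$$

Because $u_t\le\hat u_t$ and $y>0$,

$$
\ell_t\ge S^*-S(u_t,x_t)\ge0. \tag{5}
$$

Thus $\varepsilon\ge0$. Also $0\le Z_t\le K/r$ and $rV(\omega,e(\omega))\le S^*-\varepsilon+r\iota$. It suffices to prove $n\varepsilon\ge H-\eta$ for all small $\iota$, and we may assume $n\varepsilon\le H$.

Condition on a history at which $Z\le\iota$ and the preceding almost-sure statements hold. Reset the time to zero. For every stopping time $\sigma\le s$,

$$
\mathbb E\Big[e^{-r\sigma}Z_\sigma+\int_0^\sigma e^{-rt}\ell_t\,dt\Big]
=Z_0+\varepsilon\,\mathbb E\int_0^\sigma e^{-rt}dt\le\iota+\varepsilon s. \tag{6}
$$

Write $\langle F\rangle=\mathbb E\int_0^\infty qe^{-qt}F_t\,dt$. Taking $\sigma=s$ and integrating against $T^{-1}e^{-s/T}ds$ gives

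$$
\langle\ell\rangle\le q(\iota+\varepsilon T)=o(1). \tag{7}
$$

**Step 2 (the available sanction).** Let $t_1<t_2<\cdots$ now denote the incident times. By (6), and by the Chernoff bound $\Pr(t_i\le s)\le e^{ns-\beta i}$,

$$
\mathbb E\big[e^{-rt_i}Z_{t_i}\mathbf 1\{t_i\le s\}\big]\le\min\big\{\iota+\varepsilon s,\;Ke^{\beta n+ns-\beta i}\big\}.
$$

Use the first bound for $i\le n(1+(s+1)/\beta)$ and the second for larger $i$. For $\beta\ge1$ this yields

$$
\mathbb E\sum_{t_i\le s}e^{-rt_i}Z_{t_i}\le n\Big(1+\frac{s+1}{\beta}\Big)(\iota+\varepsilon s)+Ke^{-n}.
$$

Integrate against $T^{-1}e^{-s/T}ds$ and multiply by $q$. Since $qT\le1+1/T$ and $n\varepsilon\le H$,

$$
q\,\mathbb E\sum_i e^{-qt_i}Z_{t_i}\le n\varepsilon+H/T+o(1). \tag{8}
$$

**Step 3 (a deviation).** Put

$$
\alpha_t=\frac{\lambda h_t\underline u+\gamma(1-h_t)\bar u}{u_t}\in[\kappa\underline u,K],
$$

and define $w$ by

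$$
\dot w=-(\alpha-1/T)\,w+Th(1-w),\qquad w_0=0. \tag{9}
$$

Then $0\le w\le1$. Let $d_t=e^{-t/T}w_tu_t$. From (2) and (9),

$$
\dot d=-\big(\lambda h+\gamma(1-h)\big)d+h\vartheta,\qquad \vartheta_t=Te^{-t/T}u_t(1-w_t)\in[0,T].
$$

For small $\xi>0$, the path $u^\xi=u+\xi d$ is therefore feasible. It is generated by the engagement

$$
h\Big(1-\frac{\xi\vartheta}{a(u^\xi)+b(u^\xi)}\Big)\in[0,1].
$$

Let the provider follow $u^\xi$, keep its cap rule, and receive the continuation payoff $\Pi(\xi)$. The likelihood ratio of the public history up to $t$ is $\prod_{t_i\le t}(1+\xi\psi_i)$, where $\psi_i=d/u$ after a failure and $\psi_i=-d/(1-u)$ after a rescue, both evaluated at $t_i$.

We have $|\psi_i|\le Ke^{-t_i/T}$, and $\sum_ie^{-t_i/T}$ has all exponential moments. So $\Pi$ can be differentiated twice under the expectation. Neither the admissible range of $\xi$ nor the bound on $\Pi''$ depends on $\iota$. Lemma 2 gives $\Pi(\xi)\le\Pi(0)+\iota$, and hence $\Pi'(0)\le1/n$ once $\iota$ is small enough.

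Each $\psi_i$ has conditional mean zero. With $g_t=u_t(m(u_t)-x_t)$, it follows that

$$
\Pi'(0)=\mathbb E\int_0^\infty e^{-qt}w_tg_t\,dt-\mathbb E\sum_i\psi_ie^{-rt_i}Z_{t_i}.
$$

Now $\psi_i\le e^{-t_i/T}$ and $Z\ge0$. By (8),

$$
\langle wg\rangle\le n\varepsilon+H/T+o(1). \tag{10}
$$

**Step 4 (what the deviation saves).** Let $D(x)=x+y(x)-x^*-y(x^*)$. On the compact set $\mathcal X$ this function is continuous, nonnegative, and positive for $x>x^*$. By (5),

$$
\ell_t\ge\tfrac12\underline c\,(u_t-u^*)^2+\underline u\,D(x_t).
$$

So (7) implies $\langle|u-u^*|\rangle=o(1)$ and $\langle(x-x^*)^+\rangle=o(1)$. Since $g\ge H-K|u-u^*|-(x-x^*)^+$,

$$
\langle wg\rangle\ge H-H\langle1-w\rangle-o(1). \tag{11}
$$

It remains to bound $\langle1-w\rangle$. For a bounded Lipschitz process $F$, integration by parts gives $|\langle\dot F\rangle|\le2q\sup|F|$. Applied to (9), this gives $\langle h(1-w)\rangle\le K/T$. Next, (2) implies the identity

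$$
(1-w)\,b(u)=\frac{d}{dt}\big[(1-w)(u-u^*)\big]+\dot w\,(u-u^*)+h(1-w)\big(a(u)+b(u)\big).
$$

Average it, using $|\dot w|\le KT$ and $b(u^*)>0$, to obtain

$$
\langle1-w\rangle\le K/T+KT\langle|u-u^*|\rangle=K/T+o(1).
$$

With (10) and (11), this gives $n\varepsilon\ge H-K/T-o(1)$. Choose $T$ large, set $r_0\le T^{-2}$, and then choose $n_0$ large. ∎

### 5.3 All types

**Proposition 1 (Bound on every equilibrium).** *Assume (A1)–(A4). For every $\eta>0$ there are $n_0$ and $r_0>0$ such that, if $r\le r_0$ and $n\ge\max\{n_0,N\}$, every equilibrium payoff is at most*

$$
S^*-\frac{H-\eta}{n}+K\sqrt{r\log(1/r)}.
$$

*Proof.* Let $\bar V$ be the supremum, over renewal dates, of the essential supremum of $V(\omega,u)$ in equilibrium just before the cap is posted. The equilibrium payoff is at most $r\bar V$.

Choose such a history $\omega$, together with an initial state and seed, whose continuation payoff is at least $\bar V-1$. These have positive probability, so we may require Lemma 3 and the other almost-sure statements to hold there. Put $T=\lceil\kappa^{-1}\log(1/r)\rceil$. Let $Z\in[0,K/r]$ be $\bar V$ minus this provider's value $T$ periods later. Flows are bounded and $rT$ is small, so $\mathbb EZ\le KT$ and $\mathbb EZ^2\le KT/r$.

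Let a provider in state $e(\omega)$ copy this provider for $T$ periods. By Lemma 1, their states then differ by at most $r$ and their values by at most $K$. If $\mathcal R$ is the likelihood ratio of their histories, Bellman's equation and Cauchy–Schwarz give

$$
V(\omega,e(\omega))\ge\bar V-KT-\mathbb E[\mathcal RZ]\ge\bar V-KT-K\sqrt{T/r}.
$$

Multiply by $r$ and apply Lemma 3. ∎

## 6 An equilibrium that attains the bound

**Proposition 2 (Unannounced reviews).** *Assume (A1)–(A4), and fix $\tau\in(0,1)$. Put $n=\lfloor(1-\tau)N\rfloor-1$. For all sufficiently large $N$, uniformly in $\mu$ and the prior, there is an equilibrium with payoff at least*

$$
S^*-\frac{e^{\lambda\tau}H}{n}-\frac{K}{N^2}.
$$

*Proof.* We first support the desired behavior with fictitious monetary *charges*. We then replace each charge by a lottery over a loss of reputation.

**Step 1 (the prescription).** The provider posts $x^*$. Its own cost is $c^*(u)=c(u)+x^*u$, which is minimized at the point $u^\dagger\in(u^*,\bar u)$ with $m(u^\dagger)=x^*$.

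*Entry.* Every type moves to $u^\dagger$ at maximal speed, arriving by a fixed date $T_0$, and stays there until $T_0+1$. Beliefs follow Bayes' rule. Let

$$
\Phi=\int_0^{T_0}e^{-rt}y(x^*)(\bar u-\hat u_t)\,dt\in[0,K].
$$

The first incident in $(T_0,T_0+1)$, if there is one, carries a charge. It is scaled so that, given $\omega_{T_0}$, its expected value discounted to date zero is $\Phi$. This charge is at most $K/\mu$. It cancels the dependence of entry fees on the record.

*Reviews.* The clock has rate $\nu=N^{-2}$. Each ring after $T_0+1$ opens a review, which closes after time $\tau$ or at the next ring, whichever comes first. Engagement is $1$ while a review is open and $h^\circ(u^*)$ otherwise. From $T_0$ onward, $\hat u_t$ is the resulting state. It depends only on the clock, and $\hat u_t\le u^\dagger$.

A review is *triggered* if $n+1$ incidents occur while it is open and the first $n$ are failures. A charge then falls due at incident $n+1$, whatever the outcome of that incident.

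Consider a review that opens at time zero in state $u$, with incident times $t_i$ and trigger event $A$. Under the prescription, define

$$
Y(u)=\mathbb E\big[e^{-rt_{n+1}}\mathbf 1_A\big],\qquad
Q(u)=\mathbb E\Big[e^{-rt_{n+1}}\mathbf 1_A\sum_{i\le n}\frac{e^{-\lambda t_i}}{\hat u_{t_i}}\Big].
$$

The charge for this review is

$$
B(u)=\frac{m(u)-x^*}{\nu\,Q(u)}\ge0. \tag{12}
$$

**Step 2 (size and cost of the charges).** The state falls during a review, so $Q(u)\ge ne^{-\lambda\tau}Y(u)/u$. New reviews therefore create expected discounted charges at the rate

$$
\nu B(u)Y(u)\le\frac{e^{\lambda\tau}\,u\,(m(u)-x^*)}{n}. \tag{13}
$$

Moreover,

$$
Y(u)\ge e^{-(r+\mu+\nu)\tau}\,\underline u^{\,n}\,\frac{(\mu\tau)^{n+1}}{(n+1)!}.
$$

Since $r=(\mu/N)^N$ and $n+1\le(1-\tau)N$,

$$
r\,nB(u)\le KN^2(\underline u\tau)^{-N}(\bar\mu/N)^{\tau N}\longrightarrow0. \tag{14}
$$

The entry charge is also $o(1/r)$, because $r/\mu\to0$.

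Outside reviews, $|\hat u-u^*|$ contracts at rate at least $\kappa$. Inside them it grows at bounded speed, and a review is open with probability at most $\nu\tau$. The expected discounted average of $|\hat u-u^*|$ is therefore at most $K(r+\nu)$. By (13), the prescription yields, net of charges, at least

$$
S^*-e^{\lambda\tau}H/n-K(r+\nu).
$$

This is the asserted payoff.

Let $W_t$ be the continuation payoff of the prescription, net of charges, for $t\ge T_0$. The same estimate and (14) give $rW_t\to S^*$ uniformly over histories.

**Step 3 (optimality under charges).** Let $J_t$ be the value of $W$ after a rescue at $t$ minus its value after a failure at $t$. It is zero unless the incident would be one of the first $n$ in a review that has seen only failures. In that case it equals that review's expected discounted charge after a further failure.

Set $\Gamma_t=0$ when no review is open. During a review with charge $B$, set

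$$
\Gamma_t=B\,\mathbb E_t\Big[e^{-r(t_{n+1}-t)}\mathbf 1_A\sum_{i\le n,\ t_i>t}\frac{e^{-\lambda(t_i-t)}}{\hat u_{t_i}}\Big],
$$

with the expectation taken under the prescription. This is the marginal value of capability. By (14), $0\le\Gamma_t\le nB/\underline u=o(1/r)$. A rescue sends $\Gamma$ to zero. Write $\Gamma_t^f\ge0$ for its value after a failure.

Conditioning each term of the sum at its own incident gives

$$
\Gamma_t=\mathbb E_t\int_t^{\text{close}}e^{-(r+\lambda)(s-t)}\mu J_s\,ds,
$$

where the integral ends when the current review closes. A new review starts $\Gamma$ at $B(\hat u)Q(\hat u)$. By (12), the drift of $\Gamma$ under the prescription, including expected jumps, is therefore

$$
(r+\lambda)\Gamma-\mu J+m(\hat u)-x^*. \tag{15}
$$

On $[T_0,T_0+1]$ this also holds, since $\Gamma=J=0$ and $m(u^\dagger)=x^*$.

Now take any strategy that keeps the cap $x^*$, starting from any state at $T_0$. Put

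$$
\delta_t=u_t-\hat u_t,\qquad \Psi_t=W_t-\Gamma_t\delta_t.
$$

Relative to the prescription, the failure intensity rises by $\mu\delta$ and the rescue intensity falls by $\mu\delta$. This adds $-\mu\delta J$ to the drift of $W$ and $\mu\delta\Gamma^f$ to the drift of $\Gamma$.

Consider $e^{-rt}\Psi_t$ plus accumulated discounted payoffs net of charges. By (15), its drift is $e^{-rt}$ times

$$
-\big[c^*(u)-c^*(\hat u)-c^{*\prime}(\hat u)\delta\big]-\mu\Gamma^f\delta^2-\Gamma\,(\dot\delta+\lambda\delta). \tag{16}
$$

If $\Gamma>0$, prescribed engagement is $1$, so (2) gives $\dot\delta\ge-\lambda\delta$. Hence (16) is at most $-\underline c\,\delta^2/2$. The process is a bounded supermartingale under every such strategy, and a martingale under the prescription.

**Step 4 (replacing charges by downgrades).** Let $(u^0,x^0)$ maximize $\chi-y(x)\bar u-xu-c(u)$. Call the maximum $\underline S$, and put $S^0=S(u^0,x^0)$. By (A3), $u^0$ is interior and $m(u^0)=x^0$. Thus

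$$
S^0-\underline S=y(x^0)(\bar u-u^0),\qquad \partial_uS(u^0,x^0)=-y(x^0).
$$

It follows that $\underline S<S^0<S^*$, with both gaps bounded away from zero.

After a *downgrade*, clients ignore the record forever. The prescribed cap is $x^0$ from the next renewal onward. Clients believe that the state follows the path that starts at the current $\hat u$ and minimizes the discounted cost $c(u_t)+x_tu_t$. This path exists by compactness.

Fees after a downgrade are deterministic, so a provider in state $\hat u$ optimally follows that path. Let $V^0(u)$ be the value of a provider in state $u$ that posts the prescribed caps. The function $V^0$ is concave, because costs are convex and feasible paths form a convex set. It is $K$-Lipschitz, by copying engagement. It equals $S^0/r+O(1)$, because optimal paths reach $u^0$ in bounded time. Hence

$$
V^0(u)\le V^0(\hat u)+\zeta\delta,\qquad|\zeta|\le K,
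$$

where $\zeta$ is the right derivative at $\hat u$.

Consider an incident that carries a charge $B$, including the entry charge. After it, $\Gamma=0$ and $W$ takes the same value $W^+$ for both outcomes. Put $\Delta=W^+-V^0(\hat u)$, so that $\Delta\ge1/(Kr)$. Remove the charge, and use the public draw to downgrade the provider with probability

$$
\frac B\Delta\Big(1+\frac{(1-\hat u)\zeta}{\Delta}\Big)\ \text{ after a failure},\qquad
\frac B\Delta\Big(1-\frac{\hat u\zeta}{\Delta}\Big)\ \text{ after a rescue}.
$$

Both numbers lie in $[0,1]$ for large $N$, since $B=o(1/r)$. After a downgrade, define $\Psi$ to be the provider's value in the downgraded market.

A provider in state $\hat u+\delta$ is downgraded with probability $(B/\Delta)(1+\zeta\delta/\Delta)$. Its expected loss relative to $W^+$ is at least

$$
\frac B\Delta\Big(1+\frac{\zeta\delta}{\Delta}\Big)(\Delta-\zeta\delta)=B-\frac{B\zeta^2}{\Delta^2}\,\delta^2,
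$$

with equality at $\delta=0$. The replacement therefore raises (16) by at most $Kr\delta^2$, which is dominated by $\underline c\,\delta^2/2$. The supermartingale and martingale properties survive, and the payoff of the prescription is unchanged.

**Step 5 (entry and caps).** At $T_0$ we have $\Gamma=0$, so $W_{T_0}$ bounds the continuation payoff from every state. The entry charge cancels $\Phi$. Any strategy that posts the prescribed caps therefore earns at most a constant minus

$$
\mathbb E\int_0^{T_0}e^{-rt}c^*(u_t)\,dt.
$$

Moving to $u^\dagger$ at maximal speed minimizes the integrand at every date and attains the bound.

After any cap other than the prescribed one, let clients hold the belief $\bar u$ forever. The continuation payoff is then at most $\underline S/r$. At every renewal, whether during entry, under reviews or after a downgrade, the upper bound on continuation payoffs used above is at least $(S^0-o(1))/r$. Such a deviation only lowers it.

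The prescription is thus optimal among all strategies, and beliefs are correct along its path. ∎

**Remark (The role of gradual adjustment).** The last term of (16) has the right sign because a provider that enters a review with too little skill cannot catch up with one that is already training at full speed. One act of neglect then raises the probability of all $n$ failures in the run.

## 7 Implications

### 7.1 When the record substitutes for the law

**Corollary 1 (Exact criterion).** *Assume (A1)–(A4). Along any sequence with $r\to0$, we have $L(r,\mu)\to0$ if and only if $r/\mu^k\to0$ for every integer $k\ge1$.*

*Proof.* For $k>\bar\mu$, the inequality $N\ge k$ is equivalent to $r\le(\mu/k)^k$. Since $\mu\le\bar\mu$, the stated condition is equivalent to $N\to\infty$. Theorem 1 gives sufficiency. If $N$ is bounded along a subsequence, Proposition 1 with a fixed $n$ bounds $L$ away from zero there. ∎

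For example, if $r=\mu^{10}$ and $\mu\to0$, the expected record becomes arbitrarily long while the loss stays bounded away from zero. When the record is instead expected to be nearly empty, the law confines capability in every equilibrium.

**Proposition 3 (A thin record).** *Assume (A1)–(A4). Let $\mathcal I$ be the interval of states satisfying $\min\mathcal X\le m(u)\le\max\mathcal X$. For small $r$, every equilibrium satisfies*

$$
\mathbb E\int_0^\infty re^{-rt}\operatorname{dist}(u_t,\mathcal I)^2\,dt\le K\,(r+\mu/r).
$$

*Proof.* See Appendix A.2. ∎

### 7.2 For legal design

**Corollary 2 (Which end of the window matters).** *Assume (A1)–(A4), and let $N\to\infty$.*

1. *With transferred damages and ceiling $C=\max\mathcal X<\chi$, we have $m(u^*)=\chi$ and $L\sim u^*(\chi-C)/N$.*
2. *With unpriced damages and $0\in\mathcal X$, we have $m(u^*)=\chi$ and $L\sim u^*\chi/N$, exactly as if liability were unavailable.*

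*Proof.* In the first case $x+y(x)$ is constant, so $x^*=C$. In the second, $x^*=0$. Apply Theorem 1. ∎

**The ceiling.** With transferred damages, closing half of the compensation gap halves the leading term of the loss. Replacing the horizon $1/r$ by $1/r^2$ has the same asymptotic effect.

**Disclosure.** Multiplying $\mu$ by a fixed factor, within the bound of (A4), changes $N$ by a factor tending to one. In the limit, proportionally wider publication is therefore worth less than any fixed increase in the ceiling.

**Certification.** The second case is the payoff under which Bauer (2026a) derives his separating window. When zero exposure is available, that window adds nothing to the best payoff at order $1/N$.

## 8 Limitations and conclusion

Four limitations should be kept in view.

*The formula is asymptotic and concerns the best equilibrium.* Since $N$ grows slowly, (1) should not be read as a calibration. Worse equilibria may depend on the whole admissible set. Payoffs are discounted averages, and downgrades in our construction are permanent.

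*The technology is specific.* We use affine dynamics and interior optima, with no private shocks after entry. The theorem does not cover the transition of Bauer (2026a), under which frontier skill never erodes.

*Fees are competitive.* There are no side payments. Publicly observed voluntary refunds could recreate the damages that the law withholds.

*No refinement is imposed.* The upper bound on payoffs applies to every refinement of Bayes–Nash equilibrium. The construction uses pessimistic off-path beliefs to deter unexpected caps, and for no other purpose.

Within these limits, a public record can sustain human fallback capability almost as well as commitment, provided the provider expects to face large clusters of incidents. To first order, the remaining loss is the harm that the law leaves uncompensated, divided by the size of those clusters.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

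Under common engagement, the difference between the states contracts at rate $\lambda h+\gamma(1-h)\ge\kappa$. This proves part 1.

Couple the two providers using the same incident times and public draws, and a common uniform variable for each outcome. Their public histories ever differ with probability at most $\mu$ times the integral of the bound on the state gap, which is $\mu|u-u'|/\kappa$. Until then their flow payoffs differ by at most $K$ times that gap. Continuation payoffs are bounded by $K/r$. This proves part 2.

Condition on the incident times. An incident at which the failure probabilities are $p$ and $p'$ multiplies the second moment of the likelihood ratio by

$$
1+\frac{(p-p')^2}{p(1-p)}\le1+Ke^{-2\kappa t}.
$$

The expected product of these bounds over the Poisson process is at most $\exp(K\bar\mu/2\kappa)$. This proves part 3. ∎

### A.2 Proof of Proposition 3

The convention of Section 4.3 moves the endpoints of $\mathcal I$ by $O(r)$, which the bound absorbs.

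Until the first incident, let the provider keep its caps and replace its path by the pointwise median of three paths: its own, and the fastest paths from $u_0$ to the two endpoints of $\mathcal I$. The median is feasible. After a bounded time it equals the projection of $u_t$ onto $\mathcal I$.

For every $x\in\mathcal X$, the minimizer of $c(u)+xu$ lies in $\mathcal I$. The projection therefore saves at least $\tfrac12\underline c\operatorname{dist}(u_t,\mathcal I)^2$ per unit of time, and fees are unchanged until the first incident. The initial interval has discounted weight at most $Kr$. The time after the first incident has expected discounted weight $\mu/(r+\mu)$. Flows are bounded and the deviation is unprofitable, so the inequality follows. ∎
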